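# BAGel: Exact Sampling of Sequence Datasets with Unordered Transactions

Claude

*Autonomous unpublished manuscript*

**Abstract** Testing the significance of sequential patterns requires random datasets from a null model. Jenkins, Walzer-Goldfeld and Riondato gave a linear-time exact sampler for the model that fixes transaction lengths and itemset multi-supports. It assumes that reordering the transactions produces a different dataset. We remove this assumption: our sampler, BAGel, is exactly uniform over *bags* of transactions on every input. On a dataset with $m$ itemset occurrences, it takes expected time $O(m\log m)$ whenever, roughly, the expected number of copies of the most likely transaction is below a small constant. For instance, it suffices that all lengths are at least $\ell\ge2$ and all multi-supports are at most $cm^{1-1/\ell}$, for an absolute constant $c>0$. On arbitrary inputs our bound is $e^{O(\sqrt m)}$. We also prove that the two stricter null models of the same authors cannot be sampled in polynomial time, even approximately, unless NP = RP, and we give counterexamples to the guarantees published for them. We sample these two models exactly in polynomial time when, respectively, the number of distinct itemset lengths or the largest multi-support is bounded.

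**Keywords** Null Models, Perfect Sampling, Significant Pattern Mining

## 1 Introduction

A sequential pattern can be frequent merely because its parts are frequent. Significant pattern mining guards against this by comparing the observed dataset with random datasets that share some of its properties. The comparison is only as reliable as the procedure that draws them.

Jenkins et al. (2022) studied such procedures within their framework SPEck. Their main result concerns the null model that preserves the transaction lengths and the number of occurrences, or *multi-support*, of each itemset. They showed that one shuffle of all $m$ itemset occurrences gives an exactly uniform sample in time $O(m)$.

That running time is optimal, but the result needs an assumption. A dataset is defined as a bag of transactions, while the shuffle is uniform over *lists* of transactions. For example, two transactions of length two, with two copies each of $A$ and $B$, can form four bags:

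$$\{\langle A,A\rangle,\langle B,B\rangle\},\quad \{\langle A,B\rangle,\langle B,A\rangle\},\quad \{\langle A,B\rangle,\langle A,B\rangle\},\quad \{\langle B,A\rangle,\langle B,A\rangle\}.$$

The shuffle gives them probabilities $1/3,1/3,1/6,1/6$. It is biased against repeated transactions, which contribute to the supports being tested. Correcting the bias by rejection can take $e^{\Omega(m\log m)}$ trials, even on inputs that we handle in near-linear time (Sect. 4.4).

**Contributions** Let $n_\ell$ be the number of transactions of length $\ell$, let $\rho$ be the largest multi-support, and let $p=\rho/m$.

- We give an exact sampler that does not need the ordering assumption (Theorem 1). For each fixed $\eta\in(0,1]$, its expected time is $O(m\log m)$ if $n_\ell((1+\eta)p)^\ell\le c_\eta$ for every length with $n_\ell\ge2$, where $c_\eta>0$ is a constant. Lengths may be mixed and unbounded. The time drops to $O(m)$ if the left-hand sides are also $O(1/\log m)$.
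- Without this condition the sampler remains exact and takes expected time $\min\{e^{O(\sqrt m)},m^{O(\rho)}\}$. We do not obtain polynomial time for all datasets.
- Jenkins et al. also claim an exact sampler for a model that additionally fixes item-lengths, and a rapidly mixing chain for a model that additionally fixes supports. We show that both claims fail, as does their conjectured mixing time. Unless NP = RP, neither model has a polynomial-time sampler (Theorem 2).
- We give exact polynomial-time samplers for the first of these models when the number of distinct itemset lengths is bounded, and for the second when $\rho$ is bounded (Theorem 3).

Our results are theoretical, and we have not optimized constants.

## 2 Related Work

Tonon and Vandin (2019) introduced the basic null model and a Markov chain for it. Jenkins et al. (2022) replaced the chain by the shuffle. The closest work to ours is by Abuissa et al. (2023), who introduced null models that ignore the order of the transactions. They sample from these by adding Metropolis-Hastings or rejection steps to samplers for ordered datasets. We know of no polynomial bound for these methods in the range of Theorem 1. Preti et al. (2025) study Markov chains for a model that preserves further properties.

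When all transactions have length two, a bag is a directed multigraph with loops and prescribed total degrees. Arman et al. (2021) sample two related families, contingency tables and loopless multigraphs. Their algorithms are exact and take linear expected time when the maximum degree is at most $(M/5)^{1/4}$, where $M$ is the table total or the degree sum. For our family we reach a constant times the square root of the degree sum, at the cost of a logarithmic factor. A recent preprint (OpenAI 2026) samples two-way contingency tables with arbitrary margins exactly in expected polynomial time. Two-way tables do not cover transactions of arbitrary lengths.

Fu et al. (2026) proved rapid mixing of the swap chain on binary matrices with arbitrary margins. Such matrices describe datasets in which no transaction repeats an itemset, whereas our hardness result for supports relies on repeats. Hanhijärvi et al. (2009) discuss the hardness of preserving itemset frequencies in binary datasets.

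We combine several known techniques:

- Sampling an object together with one of its symmetries goes back to Dixon and Wilf (1983) and Wormald (1987).
- We use coupling from the past (Propp and Wilson 1996) in its dominated form (Kendall and Møller 2000), with a bounding process (Huber 2004). Blanca et al. (2022) apply bounding processes to polymer models, which resemble our configurations of blocks.
- Leaving a very unlikely part of the space to a slow exact routine is also done by Arman et al. (2021).
- The state compression in Theorem 3 is similar to that of Miller and Harrison (2013).

The new steps are the reduction of bags to blocks and the control of the global interaction between blocks.

## 3 Preliminaries

An *itemset* is a non-empty finite set of items, and its *length* is its cardinality. A *transaction* is a non-empty finite sequence of itemsets. Its *length* is the number of its entries, and its *item-length* is the sum of their lengths. An *ordered dataset* is a list of transactions. Forgetting the order of the list gives a *bag*.

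The *multi-support* of an itemset is the number of entries equal to it. Its *support* is the number of transactions with at least one such entry. The observed dataset $\mathcal D$ has distinct itemsets $A_1,\dots,A_q$, with multi-supports $\rho_1,\dots,\rho_q$. Thus

$$m=\sum_i\rho_i=\sum_\ell \ell n_\ell,\qquad \rho=\max_i\rho_i,\qquad p=\rho/m .$$

We assume $m\geq 2$.

### 3.1 Null Models

Each model is the uniform distribution on the datasets that share certain properties with $\mathcal D$.

- **Null model #1** fixes the transaction lengths and the multi-supports.
- **Null model #2** also fixes the item-length of each transaction.
- **Null model #3** fixes the transaction lengths, the multi-supports and the supports of $A_1,\dots,A_q$.

Each has an ordered version, in which the $i$-th transaction keeps its prescribed parameters, and a bag version, whose elements are the resulting bags. Jenkins et al. (2022) use the ordered version for #1 and #2, and the bag version for #3.

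### 3.2 Samplers

A sampler is *exact* if its output is uniform on the null set. It is *$\varepsilon$-almost uniform* if its output is within total variation distance $\varepsilon$ of uniform. For upper bounds, itemsets are given by identifiers in $\{1,\dots,q\}$. Arithmetic on reals, logarithms, and uniform random draws have unit cost. The hardness result is in the usual bit model.

## 4 Sampling Datasets as Bags

For $\eta\in(0,1]$, define

$$\kappa=\max\{n_\ell((1+\eta)p)^\ell : n_\ell\ge2\},$$

with $\kappa=0$ if no length is repeated. To interpret $\kappa$, suppose that entries were drawn independently with their observed frequencies. Then $n_\ell p^\ell$ would be the expected number of copies of the most likely transaction of length $\ell$.

**Theorem 1** *For every $\eta\in(0,1]$ there are a constant $c_\eta>0$ and an exact sampler for the bag version of null model #1 whose expected running time is*

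1. *$O(m+\kappa m\log m)$ if $\kappa\le c_\eta$;*
2. *$\min\{e^{O(\sqrt m)},m^{O(\rho)}\}$ on every dataset.*

*The hidden constants depend only on $\eta$.*

The sampler can serve as the dataset-sampling procedure of SPEck. The rest of this section describes it and proves the theorem.

### 4.1 From Bags to Blocks

Regard the transactions as labeled rows of empty *positions*, $m$ in total. Create $\rho_i$ distinguishable *tokens* of each itemset $A_i$. An *arrangement* $f$ is a bijection from positions to tokens. It spells an ordered dataset, and hence a bag.

Let $G$ be the group of permutations of the rows that preserve length. A pair $(g,f)$ with $g\in G$ is *compatible* if every row $\tau$ spells the same transaction as $g(\tau)$.

**Lemma 1** *The bag spelled by a uniformly random compatible pair is uniform.*

*Proof* Fix a bag, and let $a$ be the size of the stabilizer in $G$ of one of its orderings. The bag has $|G|/a$ orderings. Each is spelled by $\prod_i\rho_i!$ arrangements, and each of these is compatible with $a$ permutations. The total, $|G|\prod_i\rho_i!$, does not depend on the bag. □

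A *block* $b$ of type $(\ell,j)$, with $j\ge2$, consists of a cyclic permutation of $j$ rows of length $\ell$, together with distinct tokens in their positions that make all $j$ rows spell the same transaction. Its *size* is $|b|=j\ell$. Two blocks *conflict* if they share a row or a token. A *configuration* $C$ is a set of pairwise non-conflicting blocks. We write $K(C)$ for the total size of a collection of blocks.

The nontrivial cycles of a compatible pair form a configuration. A configuration of size $K$ arises from exactly $(m-K)!$ compatible pairs, because the remaining tokens can fill the remaining positions in any way. Define

$$w(C)=\frac{(m-K(C))!}{m!}.$$

**Corollary 1** *Draw $C$ with probability proportional to $w(C)$, and shuffle the unused tokens uniformly into the unused positions. The resulting bag is uniform.*

### 4.2 A Sampler for Every Dataset

For a compatible pair, let $K$ be the size of its configuration.

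**Lemma 2** *Let $\psi:\{0,\dots,m\}\to[0,\infty)$ be given. In time $\min\{e^{O(\sqrt m)},m^{O(\rho)}\}$ one can compute the sum of $\psi(K)$ over all compatible pairs. If the sum is positive, one can also draw a pair with probability proportional to $\psi(K)$ within the same bound.*

*Proof* Suppose that $g$ has $c_{\ell,j}$ cycles of length $j\ge1$ on the rows of length $\ell$. It then has $s_j=\sum_\ell \ell c_{\ell,j}$ orbits of size $j$ on the positions, and $K=m-s_1$. An arrangement is compatible with $g$ exactly when each orbit holds copies of a single itemset.

For vectors $s=(s_1,s_2,\dots)$ of nonnegative integers, let $F_0(s)=H_0(s)$ be $1$ if $s=0$ and $0$ otherwise. Set

$$F_i(s)=\sum_{\substack{0\le k\le s\\ \sum_j jk_j=\rho_i}}F_{i-1}(s-k)\prod_j\binom{s_j}{k_j},$$

$$H_\ell(s)=\sum_{\substack{0\le \ell c\le s\\ \sum_j jc_j=n_\ell}}H_{\ell-1}(s-\ell c)\,\frac{n_\ell!}{\prod_j j^{c_j}c_j!}.$$

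Then $F_q(s)$ counts the assignments of itemsets to orbits that give the correct multi-supports. Likewise, $H_m(s)$ counts the $g\in G$ with orbit vector $s$. The required sum is

$$\Big(\prod_i\rho_i!\Big)\sum_s\psi(m-s_1)H_m(s)F_q(s).$$

To sample, draw $s$ in proportion to its term. Trace both recursions backwards, choosing each summand in proportion to its value. Finally, choose the cycles, orbits and tokens uniformly, subject to the chosen counts.

Every vector used has $\sum_j js_j\le m$, so it encodes a partition of an integer at most $m$. There are $e^{O(\sqrt m)}$ such partitions. No orbit larger than $\rho$ can be filled, so we may also restrict to $j\le\rho$, which leaves at most $(m+1)^\rho$ vectors. The running time is polynomial in $m$ and in the number of vectors. □

With $\psi\equiv1$, Lemmas 1 and 2 give an exact sampler with the second bound of Theorem 1.

### 4.3 Sampling with Truncated Weights

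The weight $w$ is not a product over blocks. Adding a block becomes more favorable as $K$ grows, so all blocks interact. We truncate this attraction, sample the truncated distribution, and later restore the missing weight.

Put

$$\theta=(1+\eta)^{1/4},\qquad \delta=1-\frac1\theta,\qquad \gamma=\frac{\delta\ln\theta}{2},\qquad S=\sum_{k\ge1}k^2\theta^{-k}.$$

Choose an integer $\rho_0\geq1$ such that $3(1+\frac12\ln x)/x\le\gamma/2$ for all $x\ge\rho_0$. Set

$$\kappa_0=\frac{\gamma}{2S},\qquad c_\eta=\frac{\kappa_0}{\rho_0},\qquad m_0=\frac{4\rho_0^2}{\kappa_0}.$$

All these constants depend only on $\eta$. They satisfy $\theta<2$, $\kappa_0<1$ and $\kappa_0S\le1/8$. From now on, assume $\kappa\le c_\eta$ and $m\ge m_0$.

With $M=m/\theta$, define the truncated weight

$$v(C)=\prod_{i=0}^{K(C)-1}\frac1{\max\{m-i,M\}} .$$

Then $v\le w$, with equality whenever $K(C)\le\delta m$. In particular, $v(\emptyset)=1$. For $2\le j\le n_\ell$ and $x>0$, let

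$$\lambda_{\ell,j}(x)=\frac{n_\ell^j}{j}\,\theta^{j\ell}x^{(j-1)\ell}.$$

**Fact 1** *Suppose that $n_\ell(\theta^4x)^\ell\le y\le1$ whenever $n_\ell\ge2$. Then*

$$\sum_j j(j\ell)^2\lambda_{\ell,j}(x)\le n_\ell\, yS\quad\text{for each }\ell,\qquad \sum_{\ell,j}(j\ell)^2\lambda_{\ell,j}(x)\le myS .$$

*Proof* Since $4(j-1)\ge2j$,

$$\lambda_{\ell,j}(x)=\frac{n_\ell}{j}(n_\ell x^\ell)^{j-1}\theta^{j\ell}\le\frac{n_\ell\, y}{j}\,\theta^{-j\ell}.$$

Sum over $j$, and then use $\sum_\ell n_\ell\le m$. □

**Proposing blocks** Write $\lambda_{\ell,j}=\lambda_{\ell,j}(p)$, so that Fact 1 applies with $y=\kappa$. Number the tokens of each itemset from $1$. A *proposal* of type $(\ell,j)$ is made by the following independent uniform choices.

1. Choose rows $\tau_1,\dots,\tau_j$ of length $\ell$, with replacement.
2. For each position of $\tau_1$, choose one of the $m$ tokens.
3. For the corresponding position of each other $\tau_i$, choose a number in $\{1,\dots,\rho\}$, and take the token of the same itemset with that number.

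The proposal is *valid* if all requested tokens exist and no row or token is repeated. It then defines a block with cycle $(\tau_1\cdots\tau_j)$. A proposal costs $O(j\ell)$ time.

**Lemma 3** *Make proposals of each type $(\ell,j)$ at rate $\lambda_{\ell,j}$. Then each block $b$ is proposed at rate $M^{-|b|}$. Moreover, for every row or token $z$,*

$$\sum_{b\ni z}|b|M^{-|b|}\le\kappa S,\qquad\text{and}\qquad \sum_b|b|^2M^{-|b|}\le m\kappa S. \tag{1}$$

*Proof* A block of type $(\ell,j)$ arises from exactly $j$ outcomes, one for each choice of $\tau_1$. Each outcome has probability $n_\ell^{-j}m^{-\ell}\rho^{-(j-1)\ell}$. The rate of the block is therefore $(\theta/m)^{j\ell}=M^{-|b|}$.

A proposal of this type contains a given row of length $\ell$ with probability at most $j/n_\ell$. Each of its $j\ell$ positions receives a given token of $A_i$ with probability either $1/m$ or $(\rho_i/m)/\rho\le1/m$. So it contains that token with probability at most $j\ell/m$. All the bounds now follow from Fact 1. □

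**A birth-and-death chain** For integers $K\ge0$ and $k\ge1$, let

$$\alpha_k(K)=\prod_{i=K}^{K+k-1}\frac{M}{\max\{m-i,M\}} .$$

Each factor lies in $(0,1]$, and is a nondecreasing $(1/M)$-Lipschitz function of $i$. Hence, for integers $V\ge0$,

$$0\le\alpha_k(K+V)-\alpha_k(K)\le kV/M. \tag{2}$$

Consider the following continuous-time chain on configurations. Each block of the current state $C$ is deleted at rate $1$. Each block $b$ with no conflict in $C$ is added at rate $M^{-|b|}\alpha_{|b|}(K(C))$. This rate equals $v(C\cup\{b\})/v(C)$. The chain is finite, irreducible, and reversible with respect to $v$.

**Lemma 4** *After $O(m)$ preprocessing, a configuration can be drawn with probability exactly proportional to $v$ in expected time $O(1+\kappa m\log m)$.*

*Proof* **The stationary chain.** Let proposals be born on the whole time line, as independent Poisson processes with rates $\lambda_{\ell,j}$. Give each an independent exponential lifetime of mean $1$ and an independent uniform mark $U\in[0,1]$. A valid proposal $b$ is *accepted* at birth if it has no conflict with the set $X$ of living accepted proposals and $U\le\alpha_{|b|}(K(X))$.

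The total birth rate is finite. Almost surely, then, there are arbitrarily early times at which no proposal is alive. Starting from any such time defines the same process $X_t$ from that time on.

Now start instead with $\emptyset$ at time $-T$, ignoring earlier births. By Lemma 3, this runs the chain above for time $T$. For all large $T$, its state at time $0$ equals $X_0$. Letting $T\to\infty$ shows that $X_0$ has law proportional to $v$.

**A bounding process.** Fix $T$. We maintain disjoint sets $L$ and $Q$ of living proposals. At time $-T$, let $L=\emptyset$ and let $Q$ contain all living valid proposals. Remove proposals when they die. When a valid proposal $b$ with mark $U$ is born, apply the first rule that fits:

- discard $b$ if it conflicts with $L$, or if $U>\alpha_{|b|}(K(L)+K(Q))$;
- put $b$ in $L$ if it has no conflict with $Q$ and $U\le\alpha_{|b|}(K(L))$;
- put $b$ in $Q$.

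Since $\alpha_k$ is nondecreasing, induction over the events gives $L\subseteq X\subseteq L\cup Q$. If $Q$ is empty at time $0$, then $L=X_0$.

Let $V=K(Q)$. Deaths contribute $-V$ to the drift of $V$. A newborn $b$ enters $Q$ only if it conflicts with $Q$, or if its mark falls in an interval of length at most $|b|V/M$, by (2). The members of $Q$ use at most $V$ rows and at most $V$ tokens. By (1), births therefore contribute at most

$$2\kappa SV+\frac VM\,m\kappa S\le4\kappa SV\le V/2 .$$

Also, $\mathbb E V_{-T}=\sum_b|b|M^{-|b|}\le m$. The variable $V$ is bounded by the total size of the living proposals, which has all moments. Dynkin's formula thus gives $\frac{d}{dt}\mathbb EV_t\le-\frac12\mathbb EV_t$, and so

$$\Pr(Q\ne\emptyset\text{ at time }0)\le me^{-T/2}. \tag{3}$$

**The algorithm.** Run the bounding process with $T_r=2^r\cdot4\ln m$ for $r=0,1,\dots$, always using the same proposals. Stop at the first run that ends with $Q=\emptyset$, and output $L$. This is $X_0$.

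The population of all proposals is a stationary reversible process, so it can be generated backwards. At time $0$ it has a Poisson number of members of each type, with mean $\lambda_{\ell,j}$. Going backwards, new members appear at these rates and each member disappears at rate $1$. This produces the events in order, without sorting.

There are at most $m$ types. We compute their rates and an alias table (Vose 1991) in time $O(m)$. With counters on rows and tokens, an event involving a proposal of size $k$ costs $O(k)$.

Run $r$ therefore costs $O(1+Y_r)$, including resetting the counters, where $Y_r$ is the total size of the proposals alive at some time in $[-T_r,0]$. The variable $Y_r$ is compound Poisson. By Fact 1, its mean and variance are both at most $(T_r+1)m\kappa S$. Thus

$$\big(\mathbb E(1+Y_r)^2\big)^{1/2}=O\big(2^r(1+\kappa m\log m)\big).$$

By (3), run $r\ge1$ is needed with probability at most $2^{-2^{r-1}}$. Applying the Cauchy-Schwarz inequality to each run and summing over $r$ proves the time bound. □

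### 4.4 BAGel

It remains to restore the weight $R=\sum_C(w(C)-v(C))$. The next lemma shows that $R$ is small enough for us to afford Lemma 2.

**Lemma 5** $R\le e^{-\gamma m}$.

*Proof* Let $\bar\rho=\max\{\rho,\rho_0\}\le m$ and $\bar p=\bar\rho/m$. We first check that

$$n_\ell(\theta^4\bar p)^\ell\le\kappa_0\qquad\text{whenever }n_\ell\ge2. \tag{4}$$

If $\rho\ge\rho_0$, this follows from $\kappa\le c_\eta$. Otherwise $\bar p=\rho_0/m$. For $\ell=1$, the left side is then at most $\rho_0\kappa\le\kappa_0$. For $\ell\ge2$, it is at most $m(2\rho_0/m)^2\le\kappa_0$, since $m\ge m_0$.

For $g\in G$, let $P_g$ be the probability that a uniform arrangement is compatible with $g$. Let $K(g)$ be the total length of the rows moved by $g$. The sum of $w(C)$ over the configurations with underlying permutation $g$ is $P_g$. Therefore

$$R\le\sum_{g:\,K(g)>\delta m}P_g .$$

To bound $P_g$, start with one class of tokens per itemset. Repeatedly merge two classes that each have size at most $\bar\rho/2$. The final classes, which we call colors, have sizes $r_1,\dots,r_h\le\bar\rho$, and $h\le2m/\bar\rho+1\le3m/\bar\rho$.

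Color the positions independently, using color $i$ with probability $r_i/m$. We use the bounds $m!\ge(m/e)^m$ and $r!\le e\sqrt r\,(r/e)^r$. They show that the color counts equal $r_1,\dots,r_h$ with probability

$$m!\prod_i\frac{(r_i/m)^{r_i}}{r_i!}\ge\prod_i\frac1{e\sqrt{r_i}}\ge(e\sqrt{\bar\rho})^{-3m/\bar\rho}\ge e^{-\gamma m/2}.$$

Conditioned on this event, the coloring has the same law as that of a uniform arrangement.

Compatibility with $g$ forces every orbit of positions to have a single color. Under the independent coloring, an orbit of size $j$ has a single color with probability at most $\bar p^{\,j-1}$. Hence

$$P_g\le e^{\gamma m/2}\prod\bar p^{\,(j-1)\ell},$$

where the product is over the nontrivial cycles of $g$, a cycle having $j$ rows of length $\ell$.

When $K(g)>\delta m$, we have $1\le\theta^{K(g)-\delta m}=e^{-2\gamma m}\prod\theta^{j\ell}$. There are at most $n_\ell^j/j$ possible cycles of type $(\ell,j)$. Summing over all sets of cycles, disjoint or not, gives

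$$R\le e^{-3\gamma m/2}\exp\Big(\sum_{\ell,j}\lambda_{\ell,j}(\bar p)\Big).$$

By (4) and Fact 1, the sum in the exponent is at most $m\kappa_0S=\gamma m/2$. □

The ratio $v(C)/w(C)$ depends only on $K(C)$, so we may define $\psi(K)=1-v/w$. For this $\psi$, the sum in Lemma 2 equals $m!\,R$. The pair drawn by Lemma 2 has configuration $C$ with probability $(w(C)-v(C))/R$, and it is uniform given $C$.

**Algorithm 1: BAGel**

1. If $\kappa>c_\eta$ or $m<m_0$, draw a uniform compatible pair by Lemma 2 and return its bag.
2. Draw $C$ with probability proportional to $v$, by Lemma 4.
3. With probability $1/2$, complete $C$ by a shuffle and return the bag.
4. If $C=\emptyset$, then with probability $e^{-\gamma m}$ do the following. Compute $R$ by Lemma 2. With probability $Re^{\gamma m}$, draw a pair with weight $\psi$ by Lemma 2 and return its bag.
5. Go back to step 2.

*Proof of Theorem 1* Step 1 is exact, by Lemma 1. It satisfies the second time bound, and takes constant time when $m<m_0$.

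Suppose that step 1 does not apply. By Lemma 5, $Re^{\gamma m}$ is a probability. Let $Z=\sum_Cv(C)$. Since $v(\emptyset)=1$, one iteration returns a uniform completion of a given configuration $C$ with probability

$$\frac{v(C)}{2Z}+\frac{1}{2Z}\big(w(C)-v(C)\big)=\frac{w(C)}{2Z}.$$

By Corollary 1, the output is uniform.

The iterations are independent, and each returns with probability at least $1/2$. In one iteration, step 2 has expected cost $O(1+\kappa m\log m)$ and step 3 costs $O(m)$. Step 4 has expected cost $e^{-\gamma m}e^{O(\sqrt m)}=O(1)$. Wald's identity gives the first bound, which implies the second in this case. □

**Corollary 2** *The bag version of null model #1 can be sampled exactly*

1. *in expected time $O(m\log m)$, if all transactions have length at least $\ell\ge2$ and $\rho\le cm^{1-1/\ell}$, for an absolute constant $c>0$;*
2. *in expected time $O(m)$, if $p\le1-\beta$ for a fixed $\beta\in(0,1)$ and all transactions have length at least $2\beta^{-2}\ln m$.*

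*Proof* For the first claim, take $\eta=1$ and $c=c_1/2$. Then $\kappa\le m(2p)^\ell\le(2c)^\ell\le c_1$. For the second, take $\eta=\beta$. Then $\kappa\le m(1-\beta^2)^{2\beta^{-2}\ln m}\le1/m$, which is at most $c_\beta$ unless $m$ is bounded. □

**Comparison with rejection** Take $\eta=1$. Let all transactions have length two, and let all multi-supports equal an even $\rho=\Theta(\sqrt m)$ with $2\rho^2/m\le c_1$. BAGel then takes expected time $O(m\log m)$.

A shuffle produces a bag with probability inversely proportional to its stabilizer size $a$. Any rule that makes the shuffle uniform by rejection therefore accepts with probability at most $\mathbb E[a]/\max a$, where the expectation is under the shuffle. For large $m$,

$$\mathbb E[a]=\sum_Cw(C)\le\exp\Big(\sum_bM^{-|b|}\Big)+R\le e^m+1 .$$

The bag with $\rho/2$ copies of each $\langle A_i,A_i\rangle$ has $a=((\rho/2)!)^{m/\rho}=e^{\Omega(m\log m)}$. So rejection needs $e^{\Omega(m\log m)}$ trials in expectation.

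## 5 The Stricter Null Models

### 5.1 The Published Samplers

**Null model #2** The sampler of Jenkins et al. (2022, Corollary 2) permutes itemsets of equal length and then reorders each transaction. It therefore preserves the whole bag of itemset lengths in each transaction, while the model prescribes only their number and sum. The datasets

$$\big(\langle\{a\},\{a,b,c\}\rangle,\ \langle\{a,b\},\{b,c\},\{c\}\rangle\big)\quad\text{and}\quad\big(\langle\{a,b\},\{b,c\}\rangle,\ \langle\{a\},\{a,b,c\},\{c\}\rangle\big)$$

belong to the same null set. Given the first, the sampler never outputs the second, so it is not exact.

**Null model #3** Jenkins et al. (2022, Lemmas 4 and 5) use swaps of two entries that preserve supports. They claim mixing time $O(m^2\log(m/\varepsilon))$ and conjecture $O(m\log m\log\varepsilon^{-1})$. However, for distinct itemsets $A,B,C,D$, the bags

$$\{\langle A,A,B\rangle,\langle C,D\rangle\}\quad\text{and}\quad\{\langle B,C,D\rangle,\langle A,A\rangle\}$$

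belong to the same null set. Moving one copy of $A$ to the other transaction changes its support, so no allowed swap does so. The chain is reducible, and neither bound holds.

### 5.2 Hardness

A different algorithm cannot repair these claims in general. A sampler is given one valid dataset, so the difficulty does not lie in deciding whether one exists. We construct inputs for which almost all valid datasets encode a solution to a hard problem.

**Theorem 2** *Unless NP = RP, neither null model #2 nor null model #3 has a $1/2$-almost uniform sampler that runs in expected polynomial time. This holds for both the ordered and the bag versions.*

We need one inequality.

**Fact 2** *Let $e_1,\dots,e_k$ be nonnegative integers whose average is an integer $E\geq1$. Then $\prod_te_t!\ge(E!)^k$. If some $e_t\le E-N$, for an integer $N\ge1$, then*

$$\prod_te_t!\ge(E!)^k\exp\Big(\frac{N(N-1)}{2E}\Big).$$

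*Proof* For $x\ge E$ we have $x!\ge E!\,E^{x-E}$. For $x=E-d$ with $1\le d\le E$,

$$\frac{E!}{x!}=E^d\prod_{i=0}^{d-1}\Big(1-\frac iE\Big)\le E^d\exp\Big(-\frac{d(d-1)}{2E}\Big).$$

Multiply these bounds over $t$. The powers of $E$ cancel. □

*Proof of Theorem 2* An instance of 3-Partition consists of positive integers $a_1,\dots,a_{3k}$ with sum $kW$ and $W/4<a_i<W/2$. For an assignment $\phi:\{1,\dots,3k\}\to\{1,\dots,k\}$, let $W_t=\sum_{\phi(i)=t}a_i$. Call $\phi$ *balanced* if every $W_t$ equals $W$. Deciding whether a balanced assignment exists is NP-complete even when the integers are written in unary (Garey and Johnson 1979). Put

$$N=1+2kW(3k^2+3),\qquad E=NkW,\qquad e_t=E+N(W-W_t).$$

For every $\phi$, we have $NW\le e_t\le2E$ and $\sum_te_t=kE$.

**Null model #3.** Use $k$ transactions of length $\ell=NW+E$. For each $i$, take a singleton itemset $I_i$ with multi-support $Na_i$ and support $1$. Add $kE$ further singleton itemsets, each occurring once, which we call fillers.

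In a valid ordered dataset, all copies of $I_i$ lie in one transaction $\phi(i)$. Transaction $t$ then contains exactly $e_t$ fillers. The number of ordered datasets with assignment $\phi$ is

$$\frac{(kE)!}{\prod_te_t!}\cdot\frac{(\ell!)^k}{\prod_i(Na_i)!}. \tag{5}$$

**Null model #2.** Use $k$ transactions, each of length $\ell=2E+3k$ and item-length $\ell+NW+E$. All itemsets are distinct and occur once. For each $i$, take an itemset $I_i$ of length $Na_i+1$. Add $kE$ fillers of length two and $kE'$ fillers of length one, where $E'=\ell-E-3$.

Let $\phi(i)$ be the transaction containing $I_i$. Subtracting length from item-length shows that transaction $t$ has exactly $e_t$ fillers of length two. It then has $e'_t=\ell-e_t-|\phi^{-1}(t)|\ge0$ fillers of length one. The number of ordered datasets with assignment $\phi$ is

$$\frac{(kE)!}{\prod_te_t!}\cdot\frac{(kE')!}{\prod_te'_t!}\cdot(\ell!)^k. \tag{6}$$

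A balanced $\phi$ assigns exactly three integers to each $t$, so it has $e'_t=E'$ for all $t$. By Fact 2, it maximizes the middle factor of (6).

**Both models.** Every assignment is realizable. We can therefore build an observed dataset in polynomial time, using $\phi\equiv1$. In every valid dataset, each transaction contains a filler that occurs nowhere else. Each bag thus has exactly $k!$ orderings, and the two versions of the model induce the same distribution on bags.

Suppose that a balanced assignment exists. An unbalanced one has some $W_t\ge W+1$, and hence $e_t\le E-N$. By Fact 2, its count in (5) or (6) is at most that of a balanced assignment multiplied by

$$\exp\Big(-\frac{N-1}{2kW}\Big)=e^{-3k^2-3}.$$

There are $k^{3k}\le e^{3k^2}$ assignments. So a uniform dataset is unbalanced with probability at most $e^{-3}<1/20$.

Run the supposed sampler for ten times its expected-time bound, and accept if its output gives a balanced assignment. We never accept a no-instance. We accept a yes-instance with probability at least $1-\frac1{20}-\frac12-\frac1{10}>\frac13$. Hence 3-Partition is in RP. □

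### 5.3 Exact Samplers for Bounded Parameters

The two reductions use, respectively, many itemset lengths and large multi-supports. Bounding these parameters makes exact sampling possible.

**Theorem 3** *The ordered version of null model #2 has an exact sampler with running time $m^{O(d)}$, where $d$ is the number of distinct itemset lengths. The bag version of null model #3 has an exact sampler with running time $m^{O(\rho^2)}$.*

*Proof* For model #2, go through the positions in order and assign an itemset length to each. The state records how often each of the $d$ lengths has been used, so there are at most $(m+1)^d$ states. It determines both the current position and the total item-length so far. We can therefore enforce the prescribed item-length at the end of each transaction.

Count the valid continuations from every state, and use the counts to draw a uniform valid assignment of lengths. Then shuffle the tokens of each length into the positions assigned that length. Every valid assignment corresponds to the same number of datasets, so the result is uniform.

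For model #3, the ordered null set is invariant under $G$. As in Lemma 1, it suffices to draw a uniform pair consisting of some $g\in G$ and a valid ordered dataset fixed by $g$. All cycles of such a $g$ have length at most $\rho$.

Process the transaction lengths $\ell$ in increasing order. For each, choose the cycle counts $(c_1,\dots,c_\rho)$, with weight $n_\ell!/\prod_jj^{c_j}c_j!$. Then fill the common transaction of each cycle, one entry at a time.

The *status* of an itemset consists of its remaining multi-support, its remaining support, and a flag saying whether it occurs in the current cycle. Using it in a cycle of length $j$ lowers its remaining multi-support by $j$. If its flag is off, this also lowers its remaining support by $j$ and sets the flag. Flags are cleared between cycles. Both remainders must stay nonnegative and end at zero.

Itemsets with the same status are interchangeable. The total weight of the continuations thus depends only on $\ell$, the cycle counts, the current cycle and entry, and the number of itemsets in each of at most $2(\rho+1)^2$ statuses. This gives $m^{O(\rho^2)}$ states. Compute their weights by dynamic programming, and make each choice in proportion to the weight of its continuations. □

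## 6 Conclusion

The ordering assumption behind the exact sampler of Jenkins et al. (2022) can be removed. The expected cost is at most a logarithmic factor when $\kappa$ is below a small constant, and the expected time is $e^{O(\sqrt m)}$ in general. The two stricter null models cannot be sampled in polynomial time unless NP = RP, although they become tractable for bounded parameters.

The main open question is whether the bag version of null model #1 has a polynomial-time sampler for every dataset. Our fast method does not cover datasets with many short transactions and a few very frequent itemsets, where one transaction may be expected many times.
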